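\documentclass[reqno,a4paper]{amsart}
\usepackage{amssymb,mathtools}
\def\E{{\bf E}}
\def\R{{\bf R}}
\def\C{{\bf C}}
\def\Ex{{\mathbb E}}
\def\d{{\rm d}}
\def\dist{{\bf dist}}
\def\II{{\rm II}}
\def\Ric{{\rm Ric}}
\def\scal{{\rm scal}}
\def\Tr{{\rm Tr}\,}
\def\diag{{\rm diag}}
\def\tube{{\rm T}}
\def\gb{\tilde g_\epsilon}
\def\fa{{\mathfrak a}}
\def\fh{{\mathfrak h}}
\def\fk{{\mathfrak k}}
\def\fp{{\mathfrak p}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Exact Bayesian estimation on group orbits]{Exact Bayesian and minimax estimation on group orbits under the riemannian distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A point of a compact group orbit $\Theta$ in a euclidean space is observed in white Gaussian noise of level $\epsilon$, and the loss is the squared riemannian distance. Butler and Levit expanded the Bayesian estimator and its risk to second order as $\epsilon\to0$. We solve the minimax problem exactly, for every $\epsilon$, on the grassmannians, on ${\rm SO}(n)$ and ${\rm Sp}(n)$, on the irreducible compact hermitian symmetric spaces and on the lagrangian grassmannian. The nearest-point projection $\pi$ is the unique minimax estimator, and $\pi(x+\epsilon^2v)$ is the Bayesian estimator for the prior proportional to $e^{\langle v,\theta\rangle}$. Both are optimal for all increasing functions of the distance at once. On every orbit of an s-representation they are optimal for the squared distance up to an exponentially small error. On an arbitrary connected orbit we find, to third order, how much the Bayesian estimator for a smooth prior gains over $\pi$.
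\end{abstract}
\maketitle

\section{Introduction}

When a state is confined to an orbit of a compact group and is observed with error, the obvious estimator is the nearest point of the orbit. The nearest point is defined by the ambient distance, so it is not clear how well it performs when the error is measured along the orbit. Butler and Levit \cite{BL1,BL2} answered this question to second order for small noise. This paper answers it exactly for many of their examples, and to higher order for the remaining orbits.

The setting is as follows. Let $G$ be a compact group of linear isometries of a euclidean space $\E$, and let $\Theta=G\cdot\vartheta$ be a connected orbit of dimension $d\ge1$. Write $\dist$ for its riemannian distance and $\d\theta$ for its invariant probability measure. One observes $X=\theta+\epsilon\xi$, where $\theta\in\Theta$ and $\xi$ is a standard gaussian vector. For a measurable map $g:\E\to\Theta$ and a prior density $\lambda$, put
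\begin{gather*}
R_\epsilon(g,\theta)=\Ex\,\dist(g(\theta+\epsilon\xi),\theta)^2,\qquad
R_\epsilon(g;\lambda)=\int R_\epsilon(g,\theta)\,\lambda(\theta)\,\d\theta,\\
r_\epsilon(\Theta)=\inf_g\sup_\theta R_\epsilon(g,\theta).
\end{gather*}
A Bayesian estimator $\gb$ is a minimiser of $R_\epsilon(\cdot\,;\lambda)$. Almost every $x$ has a unique nearest point $\pi(x)\in\Theta$, which is the maximum point of the height function $f_x(\theta)=\langle x,\theta\rangle$. Since $\pi$ is equivariant, its risk is a constant, denoted by $R_\epsilon(\pi)$.

Theorem 2.3 of \cite{BL2} treats the linear priors $\lambda_v=\alpha f_v+\beta>0$, among them the flat prior, which governs the minimax risk. It gives $\gb$ with remainder $O(\epsilon^4)$ and its risk with remainder $O(\epsilon^6)$. We consider these priors together with the \emph{log-linear} priors, proportional to $e^{f_v}$.

\subsection{Results: exact estimation}

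The main result has no remainder and no restriction on $\epsilon$. The embeddings are the standard ones, recalled in section \ref{ssec:ex}.

\begin{theorem}\label{thm:exact}
Let $\Theta$ be either
\begin{enumerate}
\item[(a)] a sphere, a real, complex or quaternionic grassmannian, ${\rm SO}(n)$, ${\rm Sp}(n)$, or an irreducible hermitian symmetric space of compact type; or
\item[(b)] the lagrangian grassmannian ${\rm U}(n)/{\rm O}(n)$.
\end{enumerate}
Then the following hold for every $\epsilon>0$ and $v\in\E$.
\begin{enumerate}
\item The Bayesian estimator for the prior proportional to $e^{f_v}$ is unique almost everywhere, and
$$\gb(x)=\pi(x+\epsilon^2v).$$
\item The projection $\pi$ is admissible and is the almost everywhere unique minimax estimator. In particular
$$r_\epsilon(\Theta)=\Ex\,\dist(\pi(\vartheta+\epsilon\xi),\vartheta)^2.$$
\item These estimators remain Bayesian and minimax, respectively, when $\dist^2$ is replaced by any bounded nondecreasing function of $\dist$. In case (a) it may be replaced by any angular loss (section \ref{ssec:angles}).
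\end{enumerate}
\end{theorem}

On a grassmannian, an angular loss is a nondecreasing function of the principal angles between two planes.

\begin{remark}
The closest exact results concern the squared \emph{ambient} distance: see Kim \cite{Kim} for rotations, Hendriks \cite{Hen} for Stiefel manifolds, and Besson, Dobigeon and Tourneret \cite{BDT} for grassmannians. For that loss the Bayesian estimator is the projection of the posterior mean. For the riemannian distance it is a Fr\'echet mean of the posterior; see McCormack and Hoff \cite{MH} for the general equivariant theory. One must then find the global minimum of a non-convex function, for a posterior that need not be concentrated. On the sphere this is done by a classical reflection argument, as in \cite{BT}, and that case of Theorem \ref{thm:exact} is not new.
\end{remark}

\subsection{Results: general orbits and linear priors}

Fix $\delta>0$ less than the reach of $\Theta$. The tube $\tube$ consists of the points $x=p+\nu$ with $p\in\Theta$, $\nu$ normal at $p$ and $|\nu|\le\delta$; on it $\pi(x)=p$. Let $\II$ be the second fundamental form, $A_\nu$ the shape operator, $\tau=\Tr\II$, and $\nabla^\perp$ the normal connection. Define $Z_x\in T_p\Theta$ by
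$$\langle Z_x,u\rangle=\tfrac12\Tr\big((1-A_\nu)^{-1}(\nabla_uA)_\nu\big).$$

\begin{theorem}\label{thm:third}
Let $\Theta$ be any connected orbit, let $\lambda>0$ be a smooth prior density, and put $\omega=\nabla\log\lambda$. As $\epsilon\to0$, uniformly for $x=p+\nu\in\tube$,
\begin{equation}\label{eq:est}
\gb(x)=\pi\big(x+\epsilon^2(\omega_p+Z_x)\big)+O(\epsilon^4).
\end{equation}
Moreover $R_\epsilon(\pi)=\epsilon^2d+\epsilon^4(|\II|^2-\frac23\scal)+O(\epsilon^6)$, and
\begin{multline}\label{eq:risk}
R_\epsilon(\gb;\lambda)=R_\epsilon(\pi)-\epsilon^4\int\lambda|\omega|^2\,\d\theta-\frac{\epsilon^6}4|\nabla^\perp\tau|^2\\
+\epsilon^6\int\lambda\Big\{|\nabla\omega|^2+\frac43\Ric(\omega,\omega)-3|\II(\omega,\cdot)|^2\Big\}\,\d\theta+O(\epsilon^8).
\end{multline}
The minimax risk is $r_\epsilon(\Theta)=R_\epsilon(\pi)-\frac14|\nabla^\perp\tau|^2\epsilon^6+O(\epsilon^8)$.
\end{theorem}

For the linear prior, $\omega=\alpha v^\top/\lambda_v$ and $\nabla\omega=\alpha A_{v^\perp}/\lambda_v-\omega\otimes\omega$, where $v^\top$ and $v^\perp$ are the tangent and normal parts of $v$. There are orbits with $\nabla^\perp\tau\neq0$ (section \ref{sssec:curve}), so Theorem \ref{thm:exact} does not extend to all orbits.

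Let $\fh=\fk+\fp$ be a Cartan decomposition of a real semisimple Lie algebra, and give $\fp$ the Killing form. The action of $\exp({\rm ad}\,\fk)$ on $\fp$ is called an s-representation. We call $\Theta$ an \emph{s-orbit} if it is congruent to an orbit of such an action. Examples are the connected components of the Stiefel manifolds, singular-value orbits and isotropic grassmannians of \cite[\S2.3]{BL2}, the group ${\rm U}(n)$, and the orbits of a compact connected group in its own Lie algebra.

\begin{theorem}\label{thm:s}
Let $\Theta$ be an s-orbit and let the prior be proportional to $e^{f_v}$. For all small $\epsilon$, one has $\gb(x)=\pi(x+\epsilon^2v)$ exactly on $\tube$. There is a $c>0$ such that
$$0\le R_\epsilon(\pi)-r_\epsilon(\Theta)=O(e^{-c/\epsilon^2}).$$
\end{theorem}

We do not know whether $\pi$ is exactly minimax on every s-orbit. The question remains open for general Stiefel manifolds and for ${\rm U}(n)$.

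\begin{remark}
The risk in Theorem \ref{thm:third} agrees through order $\epsilon^4$ with the general formula of \cite[Theorem 4.1]{BL1}; the new term is that of order $\epsilon^6$. Two statements of \cite[Theorem 2.3]{BL2} need correction. Its coefficient $\frac13\scal$ should be $|\II|^2-\frac23\scal$: these agree on $S^2$ but not on $S^1$. Its estimator agrees with \eqref{eq:est} on $\Theta$, but off $\Theta$ it omits $Z_x$ and the factor $(1-A_\nu)^{-1}$ in $\d_x\pi$. Our proofs do not use either theorem. Related small-noise expansions have been obtained for the density of $X$ in \cite{CLY}, and for noise intrinsic to the manifold in \cite{JSS}.
\end{remark}

Section \ref{sec:exact} proves Theorem \ref{thm:exact}. Section \ref{sec:general} proves Theorems \ref{thm:third} and \ref{thm:s}.

\section{Exact estimation on symmetric orbits}\label{sec:exact}

Since $|\theta|$ is constant on $\Theta$, the posterior density for the log-linear prior is proportional to
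\begin{equation}\label{eq:post}
e^{f_y(\theta)},\qquad y=v+x/\epsilon^2.
\end{equation}
We shall show that the posterior risk decreases along every gradient line of $f_y$.

\subsection{Angles on an orbit}\label{ssec:angles}

Fix $p\in\Theta$ and let $K$ be its stabiliser.

\begin{definition}
The orbit is \emph{cubic} if $(G,K)$ is a symmetric pair and a maximal flat torus $\Sigma$ through $p$ has the form
\begin{equation}\label{eq:torus}
\phi(t)=p+\sum_{i=1}^m\big(\sin t_i\;e_i+(\cos t_i-1)\,n_i\big),\qquad t\in[-\pi,\pi]^m,
\end{equation}
where the $2m$ vectors $e_i,n_i$ are orthogonal and have a common length $\rho$.
\end{definition}

This shape of the maximal torus is a known feature of extrinsically symmetric spaces \cite{EQT}. We check it directly in the examples.

We use the following standard facts about a compact symmetric space \cite{He1,He2,PT}. Every $K$-orbit meets $\Sigma$, and does so orthogonally. At almost every point of $\Sigma$, the normal space in $\Theta$ to the $K$-orbit is the tangent space of $\Sigma$. Every vector in $T_p\Theta$ is $K$-conjugate to one in $T_p\Sigma$, and the translations of $\Sigma$ are induced by elements of $G$. If $W$ is the group of isometries of $\Sigma$ induced by $K$, then $\Theta/K$ is isometric to $\Sigma/W$. Finally, there is a $W$-invariant density $J$, positive almost everywhere, such that
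\begin{equation}\label{eq:weyl}
\int_\Theta U(\theta)\,\d\theta=\int_K\int_{[-\pi,\pi]^m}U(k\phi(t))\,J(t)\,\d t\,\d k.
\end{equation}

On a cubic orbit $W$ fixes $t=0$ and preserves a cubic lattice, so it consists of signed permutations. Any pair $(q,\theta)$ can therefore be moved by $G$ to a pair $(p,\phi(t))$, and the numbers $|t_1|,\ldots,|t_m|\in[0,\pi]$ are determined up to order. Call them the \emph{angles} between $q$ and $\theta$. Translation by $-t$ shows that they are symmetric in $q$ and $\theta$. By the isometry $\Theta/K=\Sigma/W$, the ordered angles are Lipschitz in each point, and $\dist(q,\theta)^2=\rho^2\sum t_i^2$.

An \emph{angular loss} is a function
$$\ell(q,\theta)=w(|t_1|,\ldots,|t_m|),$$
where $w$ is bounded, Borel, symmetric, and nondecreasing in each variable on $[0,\pi]^m$. A cubic orbit is \emph{even} if $J$ is even in each $t_i$ separately. This holds whenever $W$ contains all sign changes.

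\subsection{Examples}\label{ssec:ex}

The estimation problem depends only on the submanifold $\Theta$, so we may choose $G$ conveniently.

\subsubsection{Spheres and grassmannians}
For a sphere take the full orthogonal group, and let $\Sigma$ be a great circle. A grassmannian of $k$-planes in real, complex or quaternionic $n$-space is the conjugacy class of an orthogonal projection. Here $m=\min(k,n-k)$, and $\phi(t)$ is block diagonal, with one constant block and the blocks
$$\frac12\begin{bmatrix}1+\cos t_i&\sin t_i\\ \sin t_i&1-\cos t_i\end{bmatrix}.$$
The numbers $|t_i|/2$ are the principal angles. Conjugating the $i$-th block by $\diag(1,-1)$ changes the sign of $t_i$.

\subsubsection{The groups ${\rm SO}(n)$ and ${\rm Sp}(n)$}
Pairs of orthogonal matrices of equal determinant act on ${\rm SO}(n)$ by left and right multiplication. With $p=1$, the torus consists of the rotations by angles $t_i$ in $\lfloor n/2\rfloor$ orthogonal planes. Conjugation by a reflection in one plane changes one sign. For ${\rm Sp}(n)$, inside the quaternionic matrices, take $G={\rm Sp}(n)\times{\rm Sp}(n)$ and $\phi(t)=\diag(e^{{\bf i}t_i})$. Conjugating one entry by ${\bf j}$ changes one sign.

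\subsubsection{Hermitian symmetric spaces}
An irreducible hermitian symmetric space of compact type is the adjoint orbit of a central element $p$ of the Lie algebra of $K$. The manifold ${\rm SO}(2n)/{\rm U}(n)$ of complex structures is an example. By the polysphere theorem \cite{Wo}, the strongly orthogonal roots give $m$ commuting, mutually orthogonal copies of $\mathfrak{su}(2)$. The orbit of $p$ under the corresponding group is a totally geodesic product of round $2$-spheres of equal radii. A product of great circles through $p$ is a maximal torus. A half-turn of one sphere about $p$ changes one sign.

\smallskip
Thus every orbit in Theorem \ref{thm:exact}(a) is cubic and even.

\subsubsection{The lagrangian grassmannian}
This is the set of symmetric unitary matrices $gg'$, $g\in{\rm U}(n)$. Here $p=1$, $K={\rm O}(n)$, $m=n$ and $\phi(t)=\diag(e^{{\bf i}t_i})$, so the orbit is cubic. Its invariant measure is the circular orthogonal ensemble \cite{Dy}, for which
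\begin{equation}\label{eq:coe}
J(t)={\rm const}\cdot\prod_{i<j}\Big|\sin\frac{t_i-t_j}2\Big|.
\end{equation}
For $n\ge2$ the orbit is not even.

\subsection{A correlation inequality}

The next lemma replaces evenness on the lagrangian grassmannian. For $\sigma\in\{\pm1\}^n$ write $\sigma t=(\sigma_it_i)$. Sums of orthogonal-ensemble densities over signs also occur in \cite{BF}, for a different purpose.

\begin{lemma}\label{lem:spin}
Let $J$ be given by \eqref{eq:coe}, and let $t_1,\ldots,t_n\in(0,\pi)$ be distinct. For every $h\in\R^n\setminus\{0\}$,
$$\sum_\sigma J(\sigma t)\,e^{\langle\sigma,h\rangle}\sum_i\frac{t_i}{\sin t_i}\,\sigma_ih_i>0.$$
\end{lemma}

\begin{proof}
Give $\sigma$ the law proportional to $J(\sigma t)e^{\langle\sigma,h\rangle}$, with expectation $\Ex_h$. We first show that the set $I=\{i:\sigma_i=1\}$ is determinantal. Put
$$u_i=\tan(t_i/2),\qquad q_{ij}=\frac{|u_i-u_j|}{u_i+u_j},\qquad a_i=e^{2h_i}\prod_{j\ne i}q_{ij}^{-1}.$$
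Up to factors independent of $\sigma$, $J(\sigma t)$ equals $\prod_{i<j}|\sigma_iu_i-\sigma_ju_j|$. So the probability of $I$ is proportional to
$$\prod_{i\in I}e^{2h_i}\prod_{i\in I,\,j\notin I}q_{ij}^{-1}
=\prod_{i\in I}a_i\prod_{i,j\in I,\ i<j}q_{ij}^2=\det(L_{ij})_{i,j\in I},
\qquad L_{ij}=\frac{2\sqrt{a_iu_i\,a_ju_j}}{u_i+u_j},$$
by Cauchy's determinant formula. In particular $L$ is positive definite. Let $P=L(1+L)^{-1}$. For a law of this form, the probability that $I$ contains a given set is the corresponding principal minor of $P$ \cite{Ma}. The covariance matrix of $\sigma$ is therefore $4C$, where
$$C_{ij}=C_{ij}(h)=P_{ii}\delta_{ij}-P_{ij}^2.$$

For $z\in\R^n$ and $Y=\diag(z)$,
$$(1+L)^{-1}(YL+LY)(1+L)^{-1}=YP+PY-2PYP,$$
and the $i$-th diagonal entry of the right side is $2(Cz)_i$. Hence
\begin{equation}\label{eq:pick}
\Big[\frac{z_i+z_j}{u_i+u_j}\Big]\text{ positive semidefinite}\quad\Longrightarrow\quad(Cz)_i\ge0\text{ for all }i.
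\end{equation}
Also $(C{\bf 1})_i=(P-P^2)_{ii}>0$, where ${\bf 1}=(1,\ldots,1)$.

Take $z_i=1+t_i/\sin t_i$. The map $u\mapsto t=2\arctan u$ sends the right half-plane holomorphically onto the strip $0<{\rm Re}\,t<\pi$. For $t=a+{\bf i}b$ in this strip,
$${\rm Re}\,(t\,\overline{\sin t})=a\sin a\cosh b+b\cos a\sinh b\ge-\sinh^2b\ge-|\sin t|^2.$$
Thus $1+t/\sin t$ is a holomorphic function of $u$ with nonnegative real part. Pick's theorem says that the values $z_i$ of such a function make the matrix $[(z_i+\bar z_j)/(u_i+\bar u_j)]$ positive semidefinite. So \eqref{eq:pick} applies.

Let $D=\diag(t_i/\sin t_i)$; its diagonal entries exceed $1$. The symmetric matrix $DC+CD$ has nonpositive off-diagonal entries, and its $i$-th row sum is
$$(D_{ii}-1)(C{\bf 1})_i+(Cz)_i>0.$$
By diagonal dominance it is positive definite, for every value of $h$. Finally $\Ex_0\sigma=0$, because $J(-t)=J(t)$. Therefore
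$$\langle Dh,\Ex_h\sigma\rangle=2\int_0^1\big\langle h,(DC(sh)+C(sh)D)h\big\rangle\,\d s>0.\qedhere$$
\end{proof}

\subsection{The minimum of the posterior risk}

For $y\in\E$, a loss $\ell$ and a real function $\varphi$, define
$$F(q)=\int_\Theta\ell(q,\theta)\,\varphi(f_y(\theta))\,\d\theta.$$
The following is an analogue of Anderson's inequality \cite{An}. Pairing points by reflections to prove such inequalities is an old idea \cite{BT,EP}. Here the reflections act on one maximal torus at a time, and they are applied to the derivative of $F$.

\begin{proposition}\label{pr:min}
Assume either that
\begin{enumerate}
\item[(a)] $\Theta$ is cubic and even, $\ell$ is an angular loss, and $\varphi$ is continuous and nondecreasing; or
\item[(b)] $\Theta$ is the lagrangian grassmannian, $\ell$ is a bounded nondecreasing function of $\dist$, and $\varphi=\exp$.
\end{enumerate}
Then every maximum point of $f_y$ minimises $F$. If $\ell=\dist^2$, $\varphi=\exp$ and $f_y$ is a Morse function, then $F$ has only one minimum point.
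\end{proposition}

\begin{proof}
We may assume that $w$ is smooth, and in case (b) that $w(t)=w_0(|t|^2)$ with $w_0$ smooth and nondecreasing. Indeed, extend $w$ (or $w_0$) by replacing each argument with the nearest point of its interval, and mollify. This preserves symmetry and monotonicity, and the functions $F$ converge pointwise by \eqref{eq:weyl}.

\emph{Step 1: the derivative of $F$.} Let $t\in(0,\pi)^m$ be generic, $\sigma\in\{\pm1\}^m$ and $\theta=\phi(\sigma t)$. The function $\ell(\cdot,\theta)$ is invariant under the stabiliser of $\theta$. Since $\Sigma$ is also a maximal torus through $\theta$, the orbit of $p$ under this stabiliser has normal space $T_p\Sigma$. On $\Sigma$, for small $s$,
$$\ell(\phi(s),\theta)=w(t-\sigma s).$$
So $\ell(\cdot,\theta)$ is smooth near $p$, and its gradient at $p$ is $-\rho^{-2}\sum_i\sigma_i\,\partial_iw(t)\,e_i$. For the point $k\theta$, $k\in K$, replace $e_i$ by $ke_i$.

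As $\ell$ is Lipschitz, we may differentiate $F$ under the integral. Put $y_i=\langle y,ke_i\rangle$ and $h_i=y_i\sin t_i$. By \eqref{eq:torus},
$$f_y(k\phi(\sigma t))=c+\langle\sigma,h\rangle,$$
where $c=c(k,t)$ does not depend on $\sigma$. The gradient $\nabla f_y$ is the tangent part of $y$, so \eqref{eq:weyl} gives
\begin{multline}\label{eq:der}
-\rho^2\langle\nabla F,\nabla f_y\rangle_p\\
=\int_K\int_{(0,\pi)^m}\Big\{\sum_\sigma J(\sigma t)\,\varphi\big(c+\langle\sigma,h\rangle\big)\sum_i\frac{\partial_iw(t)}{\sin t_i}\,\sigma_ih_i\Big\}\,\d t\,\d k.
\end{multline}

\emph{Step 2: its sign.} In case (a), $J(\sigma t)=J(t)$. Fix $i$, and pair the sign vectors that differ only in the $i$-th place. Each pair contributes a nonnegative multiple of
$$h_i\big(\varphi(c'+h_i)-\varphi(c'-h_i)\big)\ge0,\qquad c'=c+\sum_{j\ne i}\sigma_jh_j.$$
In case (b), $\partial_iw=2w_0'(|t|^2)\,t_i$, and the expression in braces is nonnegative by Lemma \ref{lem:spin}.

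If $\ell=\dist^2$ and $\varphi=\exp$, then in both cases the expression is positive for generic $t$ whenever $h\ne0$. If $\nabla f_y(p)\ne0$, then $h\ne0$ for all $k$ in a nonempty open set, because the vectors $ke_i$ span $T_p\Theta$.

The base point $p$ was arbitrary. Thus $F$ is nonincreasing along the upward gradient flow of $f_y$. For $\ell=\dist^2$ and $\varphi=\exp$ it is strictly decreasing along every nonconstant flow line.

\emph{Step 3: the flow.} Suppose that $f_y$ is Morse, which by Sard's theorem holds for almost every $y$. Take a local maximum as the base point $p$. Then all $y_i$ vanish, and
$$f_y(k\phi(t))=f_y(p)-\sum_i(1-\cos t_i)\langle y,kn_i\rangle.$$
Nondegeneracy forces $\langle y,kn_i\rangle>0$ for all $k$ and $i$. So $p$ is the strict global maximum, and there is no other local maximum. The stable manifolds of the other critical points have positive codimension. Hence a dense set of points flows to $p$, and $F(p)\le F(q)$ for all $q$ by continuity.

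In the strict case, Step 2 shows that a minimum point of $F$ is a critical point of $f_y$. Every critical point other than $p$ is the backward limit of a nonconstant flow line, along which $F$ strictly decreases. So $p$ is the only minimum point.

Now let $y$ be arbitrary, and note that $F$ is jointly continuous in $q$ and $y$. If $f_y$ has a unique maximum point, the claim follows by approximating $y$ with Morse values. If $p$ is one of several maximum points, it is the unique maximum point of $f_{y+sp}$ for $s>0$, and we let $s\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
By \eqref{eq:post}, the posterior risk is a positive multiple of $F$ with $\varphi=\exp$ and $y=v+x/\epsilon^2$. For each of the stated losses, Proposition \ref{pr:min} shows that it is minimised at $\pi(y)=\pi(x+\epsilon^2v)$. For $\dist^2$ the minimum point is unique for almost every $x$. This proves (1) and the Bayesian part of (3).

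For $v=0$ the estimator $\pi$ is Bayesian and has constant risk. Hence for every $g$, and each of the losses,
$$\sup_\theta R_\epsilon(g,\theta)\ge R_\epsilon(g;1)\ge R_\epsilon(\pi),$$
so $\pi$ is minimax. If the risk of $g$ nowhere exceeds $R_\epsilon(\pi)$, then $g$ is Bayesian for the flat prior. For $\dist^2$ this forces $g=\pi$ almost everywhere, which gives uniqueness and admissibility.
\end{proof}

\begin{remark}
In case (a) the proof uses little about the noise. It applies to any $G$-invariant model whose likelihood is a continuous nondecreasing function of $\langle Y,\theta\rangle$, where $Y$ is an equivariant statistic and $\pi(Y)$ is almost surely unique. Then $\pi(Y)$ is minimax for every angular loss. This covers any additive noise whose density is a continuous nonincreasing function of the norm.

It also covers $N\ge k$ independent centred gaussian vectors $X_j$ with covariance $1+\kappa\theta$, where $\kappa>0$ and $\theta$ is a projection of rank $k$; here $Y=\sum X_jX_j'$. So the leading principal subspace is exactly minimax for the riemannian distance, for the largest principal angle, and for every unitarily invariant norm of the error.
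\end{remark}

\section{Estimation on a general orbit}\label{sec:general}

In this section $\Theta$ is any connected orbit and $\lambda>0$ is smooth. For $x=p+\nu\in\tube$, let $\Ex_x$ denote the posterior expectation, and put
$$B=1-A_\nu,\qquad u=\log_p\theta,\qquad b=\Ex_xu,\qquad F(q)=\Ex_x\dist(q,\theta)^2.$$
The vector $u$ is bounded and is defined off the cut locus, a null set. Differentiation under the integral gives $\nabla F(p)=-2b$. Let $S=\sum_jA_{\nu_j}^2$, summed over an orthonormal normal frame. Then $\langle S\omega,\omega\rangle=|\II(\omega,\cdot)|^2$, and the Gauss equation reads $\Ric=A_\tau-S$.

\subsection{The posterior distribution}

The function $\frac12|x-\theta|^2$ has a unique minimum at $p$, with positive definite hessian $B$. We apply Laplace's method \cite[\S7.7]{Ho} on the compact set $\tube$. The posterior mean of a smooth function has a uniform asymptotic expansion in powers of $\epsilon^2$, with coefficients smooth in $x$. Outside any fixed ball about $p$, the posterior density and its derivatives are exponentially small. Write $b=\epsilon^2b_1+\epsilon^4b_2+O(\epsilon^6)$.

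\begin{lemma}\label{lem:mom}
One has $b_1(x)=B^{-1}(\omega_p+Z_x)$. On $\Theta$,
$$b_2=V+\big(\tfrac16A_\tau+\tfrac13S\big)\omega+\tfrac12\nabla(\Delta\lambda/\lambda),$$
where $V$ is a $G$-invariant vector field. For the flat prior,
$$\Ex_x\,uu'=\epsilon^2B^{-1}+\epsilon^4\Gamma+O(\epsilon^6),\qquad\Gamma|_\Theta=\tfrac16A_\tau+\tfrac13S-\tfrac13\Ric.$$
\end{lemma}

\begin{proof}
The Taylor expansion of a geodesic is
$$\theta=p+u+\tfrac12\II(u,u)+\tfrac16\big((\nabla_u\II)(u,u)-A_{\II(u,u)}u\big)+O(|u|^4),$$
and the volume density is proportional to $1-\frac16\Ric(u,u)+O(|u|^3)$. Hence
$$\tfrac12|x-\theta|^2=\tfrac12|\nu|^2+\tfrac12\langle Bu,u\rangle-\tfrac16\langle(\nabla_u\II)(u,u),\nu\rangle+O(|u|^4).$$
The tensor $\nabla\II$ is symmetric by the Codazzi equation. The second and fourth moments of a gaussian vector with covariance $\epsilon^2B^{-1}$ now give $b_1$ and the leading term of $\Ex_xuu'$.

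Next let $\nu=0$, and write $\Ex^0$ for the posterior expectation under the flat prior. Here $|p-\theta|^2=|u|^2-\frac1{12}|\II(u,u)|^2+O(|u|^5)$. So $z=u/\epsilon$ has density proportional to the standard gaussian density times $1+\epsilon^2\Phi(z)+\cdots$, where
$$\Phi(z)=\tfrac1{24}|\II(z,z)|^2-\tfrac16\Ric(z,z).$$
Gaussian integration by parts shows that $\Gamma$ is the mean of the hessian of $\Phi$, which is the stated tensor.

The exponent has no cubic term and the volume density has no linear term. Hence $\Ex^0u=\epsilon^4V+O(\epsilon^6)$, with $V$ invariant, and the third moments are $O(\epsilon^6)$. The third derivatives of $\lambda$ in normal coordinates are its symmetrised covariant derivatives, whose trace is $\nabla\Delta\lambda+\frac23\Ric\,\nabla\lambda$. Therefore
\begin{align*}
\Ex^0(u\lambda)&=\epsilon^2\nabla\lambda+\epsilon^4\big(\lambda V+\Gamma\nabla\lambda+\tfrac12\nabla\Delta\lambda+\tfrac13\Ric\,\nabla\lambda\big)+O(\epsilon^6),\\
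\Ex^0\lambda&=\lambda+\tfrac12\epsilon^2\Delta\lambda+O(\epsilon^4).
\end{align*}
The quotient of these is $b$.
\end{proof}

\begin{lemma}\label{lem:loc}
For small $\epsilon$, uniformly on $\tube$, the function $F$ has a unique minimum point $\gb(x)=\exp_p(b+O(\epsilon^2|b|))$. Moreover
\begin{equation}\label{eq:gain}
F(p)-\min F=\epsilon^4|b_1|^2+\epsilon^6\big(2\langle b_1,b_2\rangle+\langle Qb_1,b_1\rangle\big)+O(\epsilon^8),
\end{equation}
where $Q$ is smooth in $x$ and equals $\frac13\Ric$ on $\Theta$.
\end{lemma}

\begin{proof}
For small $a,u\in T_p\Theta$ write
$$\dist(\exp_pa,\exp_pu)^2=|a-u|^2+\mathcal E(a,u).$$
The function $\mathcal E$ is smooth and vanishes with its first derivatives where $a=0$ or $u=0$. Its leading term is $-\frac13\langle R(a,u)u,a\rangle$, where $R$ is the curvature tensor. In particular all its derivatives in $a$ are $O(|u|^2)$.

Split the posterior density by a smooth cutoff at a fixed small distance from $p$, and let $\chi$ be the far part. The contribution of $\chi$ to $F(gp)$, $g\in G$, is $\int\dist(p,\theta)^2\chi(g\theta)\,\d\theta$. It is therefore smooth and exponentially small in $C^3$, despite the cut locus.

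It follows that, on a fixed ball,
$$F(\exp_pa)=F(p)+|a|^2-2\langle a,b\rangle+\mathcal E_\epsilon(a),\qquad\|\mathcal E_\epsilon\|_{C^3}=O(\epsilon^2).$$
Both $\mathcal E_\epsilon$ and its gradient vanish at $0$. Its quadratic part is $-\epsilon^2\langle Qa,a\rangle+O(\epsilon^4|a|^2)$, with $Q$ as stated.

Outside the ball $F>F(p)$, because $F(q)^{1/2}\ge\dist(q,p)-F(p)^{1/2}$ and $F(p)=O(\epsilon^2)$. Inside it, $F$ is strictly convex in $a$, and its minimum is at $a=b+O(\epsilon^2|b|)$. Substituting this point and using $b=O(\epsilon^2)$ gives
$$F(p)-\min F=|b|^2+\epsilon^2\langle Qb,b\rangle+O(\epsilon^8).\qedhere$$
\end{proof}

\subsection{The Bayesian risk}

\begin{proof}[Proof of Theorem \ref{thm:third}]
The derivative $\d_x\pi$ is the projection onto $T_p\Theta$ followed by $B^{-1}$. So \eqref{eq:est} follows from the two lemmas.

The event $X\notin\tube$ has exponentially small probability, and the loss is bounded. For a smooth function $U$ on $\tube$, Taylor's formula gives
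\begin{equation}\label{eq:heat}
\Ex\,[U(X);X\in\tube]=\int\lambda\,\big\{U+\epsilon^2(\tfrac12\Delta U+\mathcal NU)\big\}\,\d\theta+O(\epsilon^4).
\end{equation}
Here $\Delta$ is the laplacian of $\Theta$, and $\mathcal N=\frac12(\Delta_\nu-\partial_\tau)$ acts in the normal variable at $\nu=0$; on $\Theta$ the ambient laplacian is $\Delta+2\mathcal N$. We have $B^{-1}=1+A_\nu+A_\nu^2+\cdots$ and $\langle Z,u\rangle=\frac12\langle\nabla_u^\perp\tau,\nu\rangle+O(|\nu|^2)$. Hence
$$\mathcal NB^{-1}=S-\tfrac12A_\tau,\qquad\mathcal NB^{-2}=3S-A_\tau,\qquad\mathcal N|B^{-1}Z|^2=\tfrac14|\nabla^\perp\tau|^2.$$

For the flat prior, $R_\epsilon(\pi)$ is the mean of $F(p)=\Tr\Ex_xuu'$. By \eqref{eq:heat} its leading term is $\epsilon^2d$, and its $\epsilon^4$ coefficient is
$$\Tr(S-\tfrac12A_\tau+\Gamma)=|\II|^2-\tfrac23\scal.$$

For a general prior, $R_\epsilon(\pi)-R_\epsilon(\gb;\lambda)$ is the mean of \eqref{eq:gain}. Its $\epsilon^4$ coefficient is $\int\lambda|\omega|^2$. To find the next coefficient, expand
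$$|b_1|^2=\langle B^{-2}\omega,\omega\rangle+2\langle\omega,B^{-2}Z\rangle+|B^{-1}Z|^2.$$
An invariant vector field $V'$ has constant divergence, which must be zero. So $\int\lambda\langle\omega,V'\rangle=\int\langle\nabla\lambda,V'\rangle=0$. This removes the terms containing $V$ and $\mathcal N(B^{-2}Z)$. The $\epsilon^6$ coefficient is then
$$\tfrac14|\nabla^\perp\tau|^2+\int\lambda\Big\{\tfrac12\Delta|\omega|^2+\langle\omega,\nabla(\Delta\lambda/\lambda)\rangle+\langle T\omega,\omega\rangle\Big\}\,\d\theta,$$
where
$$T=(3S-A_\tau)+(\tfrac13A_\tau+\tfrac23S)+\tfrac13\Ric=3S-\tfrac13\Ric.$$
Now $\Delta\lambda/\lambda={\rm div}\,\omega+|\omega|^2$, and $\int\lambda\langle\omega,\nabla|\omega|^2\rangle=-\int\lambda\,\Delta|\omega|^2$. By Bochner's formula, the first two terms in braces contribute
$$\int\lambda\big\{\langle\omega,\nabla{\rm div}\,\omega\rangle-\tfrac12\Delta|\omega|^2\big\}\,\d\theta=-\int\lambda\big\{|\nabla\omega|^2+\Ric(\omega,\omega)\big\}\,\d\theta.$$
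This proves \eqref{eq:risk}.

Finally take $\lambda=1$. By uniqueness, the estimator equal to $\gb$ on $\tube$ and to $\pi$ elsewhere is equivariant, so its risk is constant. Consequently
\begin{equation}\label{eq:mm}
R_\epsilon(\gb;1)\le r_\epsilon(\Theta)\le R_\epsilon(\gb;1)+({\rm diam}\,\Theta)^2\,{\mathbb P}(\epsilon|\xi|>\delta).
\end{equation}
Together with \eqref{eq:risk}, this gives the minimax risk.
\end{proof}

\subsubsection{An example: a closed curve in $\C^2$}\label{sssec:curve}
Let $\Theta$ be the orbit $t\mapsto(e^{{\bf i}t},e^{2{\bf i}t})$, and let $c$ be its arclength parametrisation. Then $\tau=c''$, $|c''|^2=17/25$ and $|c'''|^2=13/25$. Thus $|\nabla^\perp\tau|^2=|c'''|^2-|c''|^4=36/625$, and
$$r_\epsilon(\Theta)=R_\epsilon(\pi)-\tfrac9{625}\,\epsilon^6+O(\epsilon^8).$$
On this orbit the projection is minimax to second order but not to third order.

\subsection{Orbits of s-representations}

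Let $\kappa$ be the Cartan involution of $\fh=\fk+\fp$, and let $\fa$ be a maximal abelian subspace of $\fp$. Let $M$ be the group of all automorphisms of $\fh$ that commute with $\kappa$ and fix $\fa$ pointwise. The next lemma is assembled from standard structure theory \cite{He1}.

\begin{lemma}\label{lem:fix}
The space of $M$-fixed vectors in $\fp$ is $\fa$.
\end{lemma}

\begin{proof}
We may assume that $\fh$ is simple. Let $\fh_\gamma$ be the restricted root spaces. Then $\fp=\fa+\sum_{\gamma>0}(1-\kappa)\fh_\gamma$, and $M$ preserves each summand. It suffices to show that $M$ fixes no nonzero $X\in\fh_\gamma$.

If $\gamma/2$ is not a root, then $\gamma$ belongs to a base of the root system. So there is a homomorphism $\chi$ from the root lattice to $\{\pm1\}$ with $\chi(\gamma)=-1$. Multiplication of each $\fh_\mu$ by $\chi(\mu)$ is an element of $M$ that sends $X$ to $-X$.

Suppose that $\gamma/2$ is a root and $\dim\fh_\gamma>1$. Choose a nonzero $Y\in\fh_\gamma$ orthogonal to $X$. The element $U=[\kappa X,Y]$ centralises $\fa$ and is orthogonal to it. Hence $U\in\fk$, and $\exp(s\,{\rm ad}\,U)\in M$. Since $2\gamma$ is not a root, $[X,Y]=0$, and
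$$[X,U]=[[X,\kappa X],Y]=\gamma([X,\kappa X])\,Y\ne0.$$

Suppose finally that $\gamma/2$ is a root and $\dim\fh_\gamma=1$. By the table of multiplicities \cite[Ch.~X, Table VI]{He1}, $\fh$ is $\mathfrak{su}(k,l)$, $\mathfrak{so}^*(4n+2)$ or $\mathfrak e_{6(-14)}$. All three are hermitian. Take a Chevalley basis adapted to a compact Cartan subalgebra. After conjugation, $\fa$ is spanned by the vectors $E_\eta+E_{-\eta}$, where $\eta$ runs over the strongly orthogonal roots. Then $(1-\kappa)\fh_\gamma$ is one of the lines $\R\,{\bf i}(E_\eta-E_{-\eta})$ \cite{Wo}. Complex conjugation with respect to the Chevalley basis preserves $\fk$ and $\fp$, fixes $\fa$ pointwise, and is $-1$ on these lines.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:s}]
The component of $x$ orthogonal to the affine span of $\Theta$ affects neither the posterior nor $\pi$. So we may take $\E=\fp$.

First let $v=0$. Given $x\in\tube$, choose $\fa$ containing $x$. The group $M$ acts by isometries and normalises $\exp({\rm ad}\,\fk)$. Since $\Theta$ meets $\fa$, the group $M$ preserves $\Theta$. It fixes $x$, and therefore fixes $p=\pi(x)$, the posterior, and the vector $b\in T_p\Theta$. By Lemma \ref{lem:fix}, both $p$ and $b$ lie in $\fa$. But $T_p\Theta=[\fk,p]$ is orthogonal to $\fa$, so $b=0$.

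Lemma \ref{lem:loc} now gives $\gb=\pi$ on $\tube$ for small $\epsilon$. Hence
$$R_\epsilon(\pi)-R_\epsilon(\gb;1)\le({\rm diam}\,\Theta)^2\,{\mathbb P}(\epsilon|\xi|>\delta),$$
and the bound on $r_\epsilon(\Theta)$ follows from the first inequality in \eqref{eq:mm}.

For general $v$, \eqref{eq:post} shows that the posterior at $x$ is the flat-prior posterior at $x+\epsilon^2v$. Apply the case $v=0$ on a slightly larger tube.
\end{proof}

\begin{remark}
The proof shows that $b_1=0$ for the flat prior, so $Z=0$ on an s-orbit. For the linear prior $\lambda_v$, formula \eqref{eq:est} then becomes
$$\gb(x)=\pi\Big(x+\frac{\epsilon^2\alpha\,v}{\lambda_v(\pi(x))}\Big)+O(\epsilon^4),$$
uniformly on the whole tube.
\end{remark}

\end{document}
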